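\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Linear Regression with a Near-Optimal Number of Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
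We determine, up to logarithmic factors, how many quantum queries are needed to
solve an $n\times d$ instance of $\ell_p$ regression, $1\le p\le2$, to within a
factor $1+\eps$. If the features are known and only labels are queried, the
answer is $m=\min\{n,d/\eps\}$ for $p=1$ and $m=\min\{n,d/\sqrt\eps\}$ for
$1<p\le2$. Classical algorithms need $d/\eps^2$ and $d/\eps$ labels. If the
features must be queried too, the answer is $\sqrt{nm}$. This improves the known
bound $\sqrt{nd}/\eps$ to $\sqrt{nd}/\eps^{1/2}$ for $\ell_1$ regression and to
$\sqrt{nd}/\eps^{1/4}$ for least squares. The same method minimizes any convex
Lipschitz loss over norm-bounded linear predictors with $\wt O(\sqrt d/\eps)$
queries, which is also tight for $d\le1/\eps^2$. Our main tool solves these
nonsmooth problems using only $O(\log\frac1\eps)$ vector mean estimates and as
many small samples.
\end{abstract}

\section{Introduction}

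To fit a linear model to $n$ examples $(x_i,y_i)\in\R^d\times\R$ in the $\ell_p$
sense is to minimize
\begin{equation}\label{eq:objective}
f(\beta)=\norm{X\beta-y}_p^p ,
\end{equation}
where $X$ has rows $x_i^\top$. We consider $1\le p\le2$, from least absolute
deviations to least squares, and write $\OPT$ for the minimum. The classical cost
of accessing the data is well understood. An algorithm that knows $X$ needs about
$d/\eps^2$ labels for a $(1+\eps)$-approximation when $p=1$, and about $d/\eps$
when $1<p\le2$. One that does not know $X$ must read $\Omega(n)$ rows.

How much of this can be saved by querying the data in superposition?

\begin{problem}[Quantum $\ell_p$ regression]\label{prob:main}
A query is an application of the unitary
$\ket i\ket z\mapsto\ket i\ket{z\oplus D_i}$, where $D_i$ is a bit string. In the
\emph{label model}, $X$ is known and $D_i$ encodes $y_i$. In the \emph{row
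model}, $D_i$ encodes $(x_i,y_i)$. For every $(X,y)$, the algorithm must output
$\wh\beta$ such that $f(\wh\beta)\le(1+\eps)\OPT$ with probability at least
$2/3$.
\end{problem}

There are two obvious things to try. One is to fetch a classical importance
sample with Grover search. This turns $n$ into $\sqrt n$ in the row model, but
saves nothing in the label model. The other is to run a convex optimizer on
quantum estimates of the gradient. For $p=1$, a single sufficiently accurate
gradient already costs about $d/\eps$ queries, and general methods for nonsmooth
optimization use polynomially many gradients. We show that the whole regression
problem costs little more than one.

\begin{theorem}[Informal]\label{thm:informal}
Let $m_1=\min\{n,d/\eps\}$, and let $m_p=\min\{n,d/\sqrt\eps\}$ for $1<p\le2$.
Problem~\ref{prob:main} can be solved with $\wt O(m_p)$ label queries, or with
$\wt O(\sqrt{nm_p})$ row queries.
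\end{theorem}

\begin{theorem}[Informal]
Every algorithm for Problem~\ref{prob:main} needs $\Omega(m_p)$ queries in the
label model and $\Omega(\sqrt{nm_p})$ queries in the row model.
\end{theorem}

The table compares these bounds with earlier ones, for large $n$ and without
logarithms.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{label queries}&\multicolumn{2}{c}{quantum row queries}\\
&classical&quantum (new, tight)&earlier&new, tight\\
\midrule
$p=1$&$d/\eps^2$&$d/\eps$&$\sqrt{nd}/\eps$&$\sqrt{nd}/\eps^{1/2}$\\
$1<p\le2$&$d/\eps$&$d/\eps^{1/2}$&$\sqrt{nd}/\eps$&$\sqrt{nd}/\eps^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}

The method for $p=1$ needs only that the loss is convex and Lipschitz. It
therefore also applies to support vector machines, logistic regression and
quantile regression.

\begin{theorem}[Informal]\label{thm:ballinformal}
For features and predictors in the Euclidean unit ball, minimizing an average of
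convex $1$-Lipschitz losses to additive error $\eps$ has quantum row query
complexity $\wt\Theta(\min\{\sqrt d/\eps,1/\eps^2\})$.
\end{theorem}

All our results count queries. For $p=1$ the algorithm solves small linear
programs coherently between queries, and we do not claim an improved gate count.

\subsection{Related Work}

\paragraph{Classical active regression:}
Chen and Price~\cite{CP19} showed that $\Theta(d/\eps)$ labels are needed for
least squares. The bound $\wt\Theta(d/\eps^2)$ for $p=1$ is due to Parulekar,
Parulekar and Price~\cite{PPP21} and to Chen and Derezi\'nski~\cite{CD21}. Both
prove that a Lewis weight sample, drawn without seeing $y$, preserves
\emph{differences} of losses. We use their argument to remove the dependence on
$n$ in the label model. Musco, Musco, Woodruff and Yasuda~\cite{MMWY22} obtained
$\wt\Theta(d/\eps)$ for $1<p<2$.

\paragraph{Quantum regression by sparsification:}
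Apers and de Wolf~\cite{AW22} sparsify a graph with $d$ vertices and $n$ edges
using $\wt O(\sqrt{nd}/\eps)$ queries, and show that this is optimal for
producing a sparsifier. Apers and Gribling~\cite{AG23} extend the upper bound to
spectral approximation of any tall matrix. Song, Yin and Zhang~\cite{SYZ23} for
least squares, and Liu and Ji~\cite{LJ25} for $\ell_p$ and other losses, solve
regression with $\wt O(\sqrt{nd}/\eps)$ row queries. These are the best stated
bounds that we know of with no dependence on a condition number. For $p>1$,
searching for a classical active sample of $\wt O(d/\eps)$ rows would cost
$\wt O(\sqrt{nd/\eps})$ queries. Theorem~\ref{thm:informal} improves on that as
well.

\paragraph{Quantum mean estimation and optimization:}
Building on Jordan's gradient algorithm~\cite{Jor05}, Cornelissen, Hamoudi and
Jerbi~\cite{CHJ22} gave a near-optimal estimator for the mean of a random vector.
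It is used in~\cite{AG23} to compute Newton steps. For Lipschitz stochastic
convex optimization over the unit ball, Sidford and Zhang~\cite{SZ23} proved the
upper bound $\wt O(\min\{d^{3/2}/\eps,d^{5/8}/\eps^{3/2}\})$, and the lower bound
$\Omega(\sqrt d/\eps)$ for $d\le1/\eps^2$. Marsden, O'Carroll, Sidford and
Zhang~\cite{MOSZ25} reached $\wt O(d/\eps)$ using a mean estimator with isotropic
error, and our Lemma~\ref{lem:mean} is a variant of these estimators.
Theorem~\ref{thm:ballinformal} closes the remaining gap for linear predictors
when a query returns an example. It does not cover general stochastic gradient
oracles.

\paragraph{Our approach.}
We write the loss as an affine function plus a sum of nonnegative terms. The
affine part is estimated quantumly, and the rest is sampled. Correcting a sampled
objective by an accurate gradient is familiar from smooth
optimization~\cite{SSZ14}, and our recursion resembles the one for relatively
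smooth functions~\cite{LFN18}. Carmon, Livni and Yehudayoff~\cite{CLY24} used the
fact that the nonnegative remainder concentrates at a fast rate. For $p>1$ it is
enough to combine these ideas with iterative refinement~\cite{AKPS19}.

The main new step is for nonsmooth losses. There we do not linearize all rows at
a common point. Each row is linearized at the solution that the sampled problem
\emph{would have had if that row had been in the sample}. This takes one query to
evaluate, and it is analyzed by an exact leave-one-out identity, in the spirit of
the prediction strategy of Haussler, Littlestone and Warmuth~\cite{HLW94}.

\section{Preliminaries: Lewis Weights and Quantum Estimation}

Throughout, $p$ is fixed, $n\ge\max\{d,2\}$ and $0<\eps\le1/2$. The letter $C$
denotes constants that may change from line to line. Constants may depend on $p$,
and $\wt O$ hides polylogarithmic factors in $n$ and in the inverse accuracy and
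failure probability. We fix a minimizer $\beta^*$. Rows with $x_i=0$ add a
nonnegative constant to $f$, so it suffices to solve the problem without them.
They get weight zero and are omitted from all sums.

A quantity indexed by $i$ is \emph{local} if it is a function of $i$, $D_i$ and
the classical information gathered so far. Two queries suffice to apply any
operation controlled by a local quantity. A step has \emph{cost $m$} if it takes
$\wt O(m)$ queries in the label model and $\wt O(\sqrt{nm})$ in the row model.

\begin{definition}[Lewis position]
Put $w_i=\norm{x_i}_2^p$, $u_i=x_i/\norm{x_i}_2$ and $\bar y_i=y_i/\norm{x_i}_2$,
so that $f(\beta)=\sum_iw_i|u_i^\top\beta-\bar y_i|^p$. We say that $X$ is in
\emph{Lewis position} if
\[
\tfrac12I\preceq\Sigma:=\sum_iw_iu_iu_i^\top\preceq2I .
\]
\end{definition}

The $w_i$ then play the role of the $\ell_p$ Lewis weights. Their sum $W$ lies in
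$[d/2,2d]$.

\begin{definition}[$\theta$-sample]
Given weights $w_i$ and $\theta>0$, a \emph{$\theta$-sample} $S$ contains each
$i$ independently with probability $q_i=\min\{1,w_i/\theta\}$. We write
$\wh w_i=w_i/q_i=\max\{w_i,\theta\}$.
\end{definition}

If $s$ of $n$ indices have some local property, Grover search finds them all with
high probability in $\wt O(\sqrt{n(s+1)})$ queries~\cite{BBHT98}. Once the
sampling coins are drawn, membership in $S$ is local. Hence reading a
$\theta$-sample has cost $1+W/\theta$ with high probability.

\subsection{Properties of Lewis Position}

The proofs for the rest of this section are in Appendix~\ref{app:lemmas}. Let
$B_p=\{\beta:\norm{X\beta}_p\le1\}$. For a bounded set $K\subset\R^d$, let
$\omega(K)=\E\sup_{\beta\in K}|\ip{G,\beta}|$, where $G$ is a standard Gaussian
vector.

\begin{lemma}\label{lem:position}
At cost $d$ one can, with high probability, restrict to the row space of $X$ and
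find a basis in which $X$ is in Lewis position.
\end{lemma}

Estimates of the following kind go back to Bourgain, Lindenstrauss and
Milman~\cite{BLM89}.

\begin{lemma}\label{lem:geometry}
If $X$ is in Lewis position, then:
\begin{enumerate}
\item[(a)] $\norm\beta_2\le2$ for every $\beta\in B_p$;
\item[(b)] $\omega(B_p)\le Cd^{1-1/p}\sqrt{\log2n}$;
\item[(c)] for $0<\gamma\le1$, the set $B_p$ has a $\gamma$-cover of size
$\exp(C\gamma^{-p}\log2n)$ in the norm $\max_i|u_i^\top\beta|$.
\end{enumerate}
\end{lemma}

We also need a crude form of the results of~\cite{PPP21,CD21}.

\begin{lemma}\label{lem:reduce}
From $X$ alone one can draw $O(d^2/\eps^2)$ reweighted rows such that, for every
$y$, with probability $0.98$, each $(1+\eps/200)$-approximate solution on those
rows is a $(1+\eps)$-approximate solution of~\eqref{eq:objective}.
\end{lemma}

\subsection{Estimating Sums of Vectors}

\begin{lemma}\label{lem:mean}
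Let $\pi$ be a known distribution on $[n]$, let $Z_i\in\R^d$ be local, and let
$\sigma^2=\E_{i\sim\pi}\norm{Z_i}_2^2$, which need not be known. Let
$K\subset\R^d$ be bounded, $T\ge2$ and $0<\delta<1/2$. With
$T\polylog(dT/\delta)$ queries one can find $\wh g$ such that, with probability
$1-\delta$,
\[
\sup_{\beta\in K}|\ip{\wh g-\E_\pi Z_i,\beta}|\le\frac\sigma T\,\omega(K).
\]
\end{lemma}

\begin{corollary}\label{cor:gradient}
Let $X$ be in Lewis position, let $c_i\in\R$ be local, and let
$g=\sum_iw_ic_iu_i$. Put $\norm c_*=(\sum_iw_i|c_i|^{p'})^{1/p'}$ with
$1/p+1/p'=1$, meaning $\max_i|c_i|$ if $p=1$. For $0<\eta<1$, at cost $d/\eta$
one can find $\wh g$ such that, with high probability,
\[
|\ip{\wh g-g,z}|\le\eta\norm c_*\norm{Xz}_p\qquad\text{for all }z\in\R^d .
\]
\end{corollary}

\section{Proof Overview}

\begin{theorem}\label{thm:main}
Fix $p\in[1,2]$. Problem~\ref{prob:main} can be solved with $m_p\polylog(d/\eps)$
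queries in the label model, and with $\sqrt{nm_p}\polylog(n/\eps)$ queries in the
row model.
\end{theorem}

\begin{theorem}\label{thm:ball}
Let $F(\beta)=\frac1n\sum_i\ell(x_i^\top\beta,y_i)$, where $\norm{x_i}_2\le1$ and
$\ell$ is a known loss that is convex and $1$-Lipschitz in its first argument.
With $\min\{\frac{\sqrt d}\eps\polylog\frac d\eps,\,O(\eps^{-2})\}$ row queries
one can find $\wh\beta$ in the unit ball such that
$F(\wh\beta)\le\min_{\norm\beta_2\le1}F(\beta)+\eps$ with probability $2/3$.
\end{theorem}

\paragraph{Splitting the loss.}
Theorem~\ref{thm:ball} and the case $p=1$ of Theorem~\ref{thm:main} both concern
an objective $F(\beta)=\sum_iw_i\ell_i(u_i^\top\beta)$ with convex $1$-Lipschitz
$\ell_i$. Given a tangent line $\lambda_i$ of each $\ell_i$, we have
\begin{equation}\label{eq:split}
F(\beta)=\sum_iw_i\lambda_i(u_i^\top\beta)
+\sum_iw_i(\ell_i-\lambda_i)(u_i^\top\beta).
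\end{equation}
The first sum is affine in $\beta$. One mean estimate gives its slope, and its
constant term is irrelevant. The second sum has nonnegative terms. Call its value
at $\beta^*$ the \emph{gap} $\Gamma$.

\paragraph{Sampling the nonnegative part.}
Estimating a sum to additive error $\eps$ takes a sample of size proportional to
$1/\eps^2$. For nonnegative terms, a size proportional to $1/\eps$ suffices if we
also allow a constant factor.

\begin{lemma}\label{lem:onesided}
Let the weights $w_i$ sum to $W$, and let $0<\theta\le W$ and $H\ge1$. Suppose
that $V\subseteq[0,1]^n$ has an $\ell_\infty$ $\gamma$-cover of size
$\exp(H\gamma^{-p})$ whenever $\theta/(8W)\le\gamma\le1$. With probability
$1-\delta$, a $\theta$-sample $S$ satisfies, for all $v\in V$,
\[
\sum_iw_iv_i^p\le64\sum_{i\in S}\wh w_iv_i^p
+C\theta\log\frac{4W}\theta\Big(H+\log\frac1\delta\Big).
\]
\end{lemma}

\begin{corollary}\label{cor:onesided}
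Let $X$ be in Lewis position, $R>0$ and $\eta,\delta\in(0,1)$. Let
$h_i:\R\to[0,\infty)$ be $2$-Lipschitz with $h_i(0)\le4R$. If
$\theta\le\eta/(C\log^2\frac{2n}{\eta\delta})$, then with probability $1-\delta$,
for all $\beta\in RB_p$,
\[
\sum_iw_ih_i(u_i^\top\beta)^p
\le64\sum_{i\in S}\wh w_ih_i(u_i^\top\beta)^p+\eta R^p .
\]
\end{corollary}

\paragraph{Shrinking the gap.}
Replace the second sum in~\eqref{eq:split} by $64$ times its sampled version, and
let $\beta_S$ minimize the result. Then $\beta_S$ has excess loss about $\Gamma$,
so the task is to find better tangents. It is tempting to take all of them at
$\beta_S$. Their slopes are discontinuous in $\beta_S$, however, so a cover does
not control how they behave outside $S$.

Instead, let $\lambda_i^S$, for $i\in S$, be the tangents that certify the
optimality of $\beta_S$. We give \emph{every} row $i$ the new tangent
$\lambda_i^{S\cup\{i\}}$. If $\Gamma^+$ is the new gap, then up to small additive
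errors
\begin{align*}
\E F(\beta_S)
&\overset{(A)}\le\E\Big[\sum_iw_i\lambda_i(u_i^\top\beta_S)
+64\sum_{i\in S}\wh w_i(\ell_i-\lambda_i)(u_i^\top\beta_S)\Big]\\
&\overset{(B)}\le\E\Big[\sum_iw_i\lambda_i(u_i^\top\beta^*)
+64\sum_{i\in S}\wh w_i(\lambda_i^S-\lambda_i)(u_i^\top\beta^*)\Big]\\
&\overset{(C)}=F(\beta^*)-\Gamma+64(\Gamma-\E\Gamma^+).
\end{align*}
Step (A) is the sampling bound, (B) is optimality, and (C) is the leave-one-out
identity. Since $F(\beta_S)\ge F(\beta^*)$, the expected gap shrinks by a factor
$63/64$. Section~\ref{sec:proof} gives the details. The case $p>1$ needs no
leave-one-out step and is proved in Appendix~\ref{app:smooth}.

\subsection{Lower Bounds}

All the lower bounds come from one counting problem.

\begin{problem}[Block counting]\label{prob:count}
The input consists of $d$ blocks of $N$ bits. Each block is \emph{light}, with
$k$ ones, or \emph{heavy}, with $k+1$ ones, where $0\le k<N$. With probability
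$2/3$, the algorithm must classify at least $0.9d$ blocks correctly.
\end{problem}

\begin{lemma}\label{lem:count}
Problem~\ref{prob:count} needs at least $d\sqrt{(k+1)(N-k)}/200$ quantum queries.
\end{lemma}

We assign one coordinate of $\beta$ to each block. In the label model the bits
are labels and $N=2k+1$. In the row model they indicate which rows are nonzero,
and $N$ is of order $n/d$. Appendix~\ref{app:lower} proves the lemma and deduces
the following.

\begin{theorem}\label{thm:lower}
Let $p\in[1,2]$, $\eps\le1/1600$ and $n\ge6d$. Problem~\ref{prob:main} needs
$\Omega(m_p)$ queries in the label model and $\Omega(\sqrt{nm_p})$ in the row
model, even if all entries are $0$ or $1$. For a suitable number of examples, the
task in Theorem~\ref{thm:ball} with the hinge loss needs
$\Omega(\min\{\sqrt d/\eps,\eps^{-2}\})$ queries.
\end{theorem}

\section{Proof of Theorem \ref{thm:main} for $p=1$ and of Theorem \ref{thm:ball}}
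\label{sec:proof}

Let $F(\beta)=\sum_iw_i\ell_i(u_i^\top\beta)$, where $w_i,u_i,\ell_i$ are local
and each $\ell_i:\R\to\R$ is convex and $1$-Lipschitz. Let $K\ni0$ be a known
compact convex set, and let $\beta^*$ minimize $F$ on $K$. A \emph{tangent} for
row $i$ at $\beta\in K$ is an affine function $\lambda\le\ell_i$ that equals
$\ell_i$ at $u_i^\top\beta$. Its slope $\lambda'$ lies in $[-1,1]$.

\paragraph{The algorithm.}
Start with tangents $\lambda_i^0$ at $0$. For $t=0,\dots,k$, do the following.
\begin{enumerate}
\item Compute an estimate $\wh g$ of $g=\sum_iw_i(\lambda_i^t)'u_i$.
\item For any index set $A$, define
\[
M_A(\beta)=\ip{\wh g,\beta}
+64\sum_{i\in A}\wh w_i(\ell_i-\lambda_i^t)(u_i^\top\beta).
\]
Let $\beta_A$ minimize $M_A$ on $K$. Let $(\lambda_i^A)_{i\in A}$ be tangents at
$\beta_A$ such that $\beta_A$ is still a minimizer when each $\ell_i$ in $M_A$ is
replaced by $\lambda_i^A$. (This step is only a definition.)
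\item Draw and read a fresh $\theta$-sample $S$. Put $\beta^t=\beta_S$, and
define $\lambda_i^{t+1}=\lambda_i^{S\cup\{i\}}$ for every $i$.
\end{enumerate}
The output is $\beta^k$.

The tangents in Step 2 exist by the first-order optimality condition and the sum
rule for subdifferentials. All choices are made by a fixed rule that sees only
$K$, $\wh g$, the set $A$, and the data and current tangents of its members. In
particular, the rule does not know which member of $A$ was added last.

The tangents are never listed. By induction they are local: $\lambda_i^{t+1}$
depends only on known quantities, on the rows in $S$ and their tangents, and on
$D_i$ and $\lambda_i^t$. So evaluating a tangent takes $O(1)$ queries in every
round.

\begin{lemma}\label{lem:key}
Let $\zeta\ge0$. Suppose that for every fixed family of tangents $(\lambda_i)$,
taken at arbitrary points of $K$, the random variable
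\[
\zeta_S=\sup_{\beta\in K}\Big[\sum_iw_i(\ell_i-\lambda_i)(u_i^\top\beta)
-64\sum_{i\in S}\wh w_i(\ell_i-\lambda_i)(u_i^\top\beta)\Big]
\]
has $\E_S\zeta_S\le\zeta$. Let $\mathcal G$ be the event that
$\sup_{\beta\in K}|\ip{\wh g-g,\beta}|\le\zeta$ in every round. Then
\[
\E\big[\one_{\mathcal G}\,(F(\beta^k)-F(\beta^*))\big]
\le126\Big(\frac{63}{64}\Big)^k\sum_iw_i|u_i^\top\beta^*|+192\,\zeta .
\]
\end{lemma}

We first deduce the theorems. For regression, the set $K$ comes from the next
lemma, which is proved in Appendix~\ref{app:constant}.

\begin{lemma}\label{lem:warm}
Let $X$ be in Lewis position. At cost $d$, with probability $0.95$, one can find
$\beta_0$ with $f(\beta_0)\le C\cdot\OPT$. If $p=1$, one also finds a compact
convex set $K\ni0$ with $\beta^*-\beta_0\in K\subseteq C\cdot\OPT\cdot B_1$.
\end{lemma}

Our algorithms make polylogarithmically many calls to quantum subroutines. We
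choose their failure probabilities, and caps on the sample sizes, so that the
total probability of a failure or an oversized sample is at most $0.01$. We may
therefore analyze the process in which every sample is read in full.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p=1$]
Reading all the data takes $n$ queries, so it suffices to achieve cost $d/\eps$.
In the label model, first apply Lemma~\ref{lem:reduce}, after which
$\log n=O(\log(d/\eps))$. Apply Lemmas~\ref{lem:position} and~\ref{lem:warm}, and
replace $y$ by $y-X\beta_0$. Now $\beta^*\in K\subseteq RB_1$, where
$R=C\cdot\OPT$ is used only in the analysis. If $R=0$, then $K=\{\beta^*\}$ and
we are done.

Run the algorithm with $\ell_i(t)=|t-\bar y_i|$, so that $F=f$. Let $\eta=c\eps$
for a small constant $c$. By Lemma~\ref{lem:geometry}(a), we have
$|u_i^\top\beta|\le2R$ on $K$. For any tangent $\lambda_i$, the function
$h_i=\ell_i-\lambda_i$ is nonnegative and $2$-Lipschitz, and it vanishes
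somewhere in $[-2R,2R]$. Hence $h_i(0)\le4R$, and $\zeta_S\le8RW\le16Rd$ always.
Take the largest $\theta$ allowed by Corollary~\ref{cor:onesided} with
$\delta=\eta/(16d)$. Then $\E\zeta_S\le2\eta R$.

Use Corollary~\ref{cor:gradient} in Step 1. Its error on $K$ is at most $\eta R$.
Lemma~\ref{lem:key}, with $\zeta=2\eta R$ and $k=O(\log(1/\eta))$, now gives
\[
\E[\one_{\mathcal G}(f(\beta^k)-\OPT)]\le C\eta\cdot\OPT .
\]
For small $c$, Markov's inequality bounds the probability that $\mathcal G$ holds
and $f(\beta^k)>(1+\eps)\OPT$ by $0.05$. All failure probabilities together are
below $1/3$. Each round has cost $d/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Draw $N$ indices uniformly and let $\wt F$ be their average loss. By
symmetrization and contraction~\cite[Theorem 4.12]{LT91},
\[
\E\sup_{\norm\beta_2\le1}\big|(\wt F(\beta)-\wt F(0))-(F(\beta)-F(0))\big|
\le4/\sqrt N .
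\]
At the price of a constant factor in $\eps$ and probability $0.01$, we may thus
assume $n=O(\eps^{-2})$. This already proves the second bound.

For the first, run the algorithm with $w_i=1/n$, $u_i=x_i$,
$\ell_i=\ell(\cdot,y_i)$ and $K$ the unit ball. By the volume bound and the dual
Sudakov inequality~\eqref{eq:sudakov}, $K$ has a $\gamma$-cover in
$\max_i|u_i^\top\beta|$ whose size has logarithm at most
\[
\min\Big\{d\log\frac3\gamma,\ \frac{C\log2n}{\gamma^2}\Big\}
\le\frac C\gamma\sqrt{d\log\frac3\gamma\,\log2n}.
\]
Apply Lemma~\ref{lem:onesided} with $p=1$, $W=1$ and $\delta=c\eps/8$ to the
vectors $\big(\frac14(\ell_i-\lambda_i)(u_i^\top\beta)\big)_i\in[0,1]^n$, for
$\beta\in K$. We may take $H=\wt O(\sqrt d)$, so $\E\zeta_S\le c\eps$ for some
$\theta$ with $1/\theta=\wt O(\sqrt d/\eps)$. The weights are known, so reading a
sample takes $\wt O(1/\theta)$ queries.

In Step 1, use Lemma~\ref{lem:mean} with $\pi$ uniform and
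$Z_i=(\lambda_i^t)'u_i$. Here $\sigma\le1$ and $\omega(K)\le\sqrt d$, so
$T=\sqrt d/(c\eps)$ gives error $c\eps$. Lemma~\ref{lem:key} with
$k=O(\log(1/\eps))$ and Markov's inequality finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Let $\Gamma_t=\sum_iw_i(\ell_i-\lambda_i^t)(u_i^\top\beta^*)\ge0$. Each
$\ell_i-\lambda_i^0$ is $2$-Lipschitz and vanishes at $0$, so
$\Gamma_0\le2\sum_iw_i|u_i^\top\beta^*|$.

Condition on everything up to and including Step 1 of round $t$, and suppose that
$\wh g$ has error at most $\zeta$ on $K$. Put $a=\sum_iw_i\lambda_i^t(0)$.
By~\eqref{eq:split} and the definition of $\zeta_S$,
\[
F(\beta_S)=a+\ip{g,\beta_S}+\sum_iw_i(\ell_i-\lambda_i^t)(u_i^\top\beta_S)
\le a+M_S(\beta_S)+\zeta+\zeta_S .
\]
Replacing each $\ell_i$ by $\lambda_i^S$ leaves the value $M_S(\beta_S)$
unchanged and keeps $\beta_S$ optimal. Since $\beta^*\in K$,
\[
M_S(\beta_S)\le\ip{\wh g,\beta^*}
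+64\sum_{i\in S}\wh w_i(\lambda_i^S-\lambda_i^t)(u_i^\top\beta^*).
\]
Also $a+\ip{g,\beta^*}=F(\beta^*)-\Gamma_t$. Together these give
\begin{equation}\label{eq:pathwise}
F(\beta_S)-F(\beta^*)\le-\Gamma_t+2\zeta+\zeta_S
+64\sum_{i\in S}\wh w_i(\lambda_i^S-\lambda_i^t)(u_i^\top\beta^*).
\end{equation}
The indices are sampled independently, so the law of $S$ given $i\in S$ is the
law of $S\cup\{i\}$. As $q_i\wh w_i=w_i$,
\[
\E_S\sum_{i\in S}\wh w_i(\lambda_i^S-\lambda_i^t)(u_i^\top\beta^*)
=\sum_iw_i\E_S\big(\lambda_i^{S\cup\{i\}}-\lambda_i^t\big)(u_i^\top\beta^*)
=\Gamma_t-\E_S\Gamma_{t+1}.
\]
Taking expectations in~\eqref{eq:pathwise} therefore yields
\begin{equation}\label{eq:recursion}
\E_S\big[F(\beta^t)-F(\beta^*)\big]+64\E_S\Gamma_{t+1}\le63\,\Gamma_t+3\zeta .
\end{equation}

Let $\mathcal G_t$ be the event that the estimates in all rounds before $t$ have
error at most $\zeta$, and let $b_t=\E[\one_{\mathcal G_t}\Gamma_t]$. Both terms
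on the left of~\eqref{eq:recursion} are nonnegative, and
$\mathcal G_{t+1}\subseteq\mathcal G_t$. Hence $64b_{t+1}\le63b_t+3\zeta$, and so
$b_k\le(63/64)^k\Gamma_0+3\zeta$. One more use of~\eqref{eq:recursion} gives
$\E[\one_{\mathcal G}(F(\beta^k)-F(\beta^*))]\le63b_k+3\zeta$, which implies the
lemma. \qed

\subsection{Proof of Lemma \ref{lem:onesided} and Corollary \ref{cor:onesided}}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
For a fixed index set $A$, let $Y=\sum_{i\in A\cap S}\wh w_i/\theta$. This is a
sum of independent Bernoulli variables and nonnegative constants, so
$\E e^{-Y}\le e^{-\E Y/2}$. Thus, except with probability $e^{-s}$,
\begin{equation}\label{eq:chernoff}
\sum_{i\in A}w_i\le2\sum_{i\in A\cap S}\wh w_i+2\theta s .
\end{equation}
Let $J=\lceil\log_2(2W/\theta)\rceil$. For $j=1,\dots,J$, put $\gamma_j=2^{-j}$
and fix a $(\gamma_j/2)$-cover of $V$. Each point $v'$ of this cover defines a
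set $\{i:v'_i\ge\frac32\gamma_j\}$. With probability $1-\delta$,
inequality~\eqref{eq:chernoff} holds for all these sets, with $s$ equal to
$s_j=4H\gamma_j^{-p}+\log(J/\delta)$ at level $j$.

Given $v\in V$, let $A_j$ be the set defined by its nearest point in the $j$th
cover. Then $\{i:v_i\ge2\gamma_j\}\subseteq A_j\subseteq\{i:v_i\ge\gamma_j\}$. If
$v_i\ge2\gamma_J$, some $j$ has $2\gamma_j\le v_i\le4\gamma_j$. This and a
geometric sum give
\[
v_i^p\le2\gamma_J+16\sum_j\gamma_j^p\one[i\in A_j],
\qquad
\sum_j\gamma_j^p\one[i\in A_j]\le2v_i^p .
\]
Sum the first inequality with weights $w_i$, apply~\eqref{eq:chernoff} to each
$A_j$, and then use the second:
\[
\sum_iw_iv_i^p\le2\gamma_JW+64\sum_{i\in S}\wh w_iv_i^p
+32\theta\sum_j\gamma_j^ps_j .
\]
Finally, $2\gamma_JW\le\theta$ and $\sum_j\gamma_j^ps_j\le4JH+\log(J/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onesided}]
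By Lemma~\ref{lem:geometry}(a), the vectors $(h_i(u_i^\top\beta)/(8R))_i$ with
$\beta\in RB_p$ lie in $[0,1]^n$. By part (c), they satisfy the hypothesis of
Lemma~\ref{lem:onesided} with $H=C\log2n$. Multiply its conclusion by $(8R)^p$
and use $W\le2n$.
\end{proof}

\appendix

\section{Constant-Factor Approximation}\label{app:constant}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
The first part is a standard argument; see, for example,
\cite[Appendix A]{PPP21}. Write $\norm v_S=(\sum_{i\in S}|v_i|^p/q_i)^{1/p}$.
Apply Corollary~\ref{cor:onesided} with $h_i(t)=|t|$, $R=1$, $\eta=1/2$ and
$\delta=1/200$, choosing $\theta=1/\polylog n$ with $\theta\le10^{-4}$. By
homogeneity, with probability $0.995$,
\begin{equation}\label{eq:embed}
\norm{Xz}_p\le128\norm{Xz}_S\qquad\text{for all }z .
\end{equation}
Let $\beta_0$ minimize $\norm{X\beta-y}_S$. Then
$\norm{X(\beta_0-\beta^*)}_p\le256\norm{X\beta^*-y}_S$. By Markov's inequality,
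$\norm{X\beta^*-y}_S^p\le100\,\OPT$ with probability $0.99$. So
$f(\beta_0)\le C\cdot\OPT$.

Now let $p=1$, $r=y-X\beta_0$ and $v=X(\beta^*-\beta_0)$. Draw a fresh sample $S$
and set
\[
K=\{z:\norm{Xz}_S\le5\norm r_S\}.
\]
With probability $0.985$, both~\eqref{eq:embed} and $\norm r_S\le100\norm r_1$
hold, and then $K\subseteq C\cdot\OPT\cdot B_1$.

It remains to show that $\norm v_S\le5\norm r_S$. Put $a_i=\min\{|r_i|,|v_i|\}$.
Since $|r_i-v_i|\ge|r_i|+|v_i|-2a_i$ and $\norm{r-v}_1\le\norm r_1$, we have
$\norm a_1\ge\norm v_1/2$. Lemma~\ref{lem:geometry}(a) gives
$a_i\le|v_i|\le2w_i\norm v_1$. Thus $\norm a_S$ and $\norm v_S$ both have variance
at most $2\theta\norm v_1^2$. By Chebyshev's inequality, with probability
$1-64\theta$,
\[
\norm v_S\le\tfrac54\norm v_1\le5\norm a_S\le5\norm r_S .
\]
The failure probabilities sum to less than $0.05$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

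We use four known quantum subroutines.
\begin{enumerate}
\item[(Q1)] \emph{Spectral approximation}~\cite{AG23}. If $A\in\R^{n\times d}$
has local rows, then $\wt O(\sqrt{nd})$ queries give, with high probability, a
matrix $M$ with $e^{-0.1}A^\top A\preceq M\preceq e^{0.1}A^\top A$.
\item[(Q2)] \emph{Quantiles}~\cite{Ham21}. Let $Y_i\in\R$ be local, $i\sim\pi$
and $q\in(0,1)$. With $O(\log(1/\delta)/\sqrt q)$ queries one finds $Q$ such
that, with probability $1-\delta$, $\pi(Y_i>Q)\le q$ and $\pi(Y_i\ge Q)\ge cq$.
Here $c>0$ is universal.
\item[(Q3)] \emph{Uniform amplification}~\cite{GSLW19}. Suppose that a unitary
prepares a state whose flagged part $\psi$ has norm at most $1/(2\mu)$, where
$\mu>1$. With $O(\mu\log(\mu/\nu))$ uses of it and its inverse, one obtains a
unitary that prepares a state with flagged part $\mu'\psi$, where
$|\mu'/\mu-1|\le\nu$.
\item[(Q4)] \emph{Hamiltonian simulation}~\cite{GSLW19}. If a Hermitian matrix
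$\mathsf H$ is the top-left block of a unitary, then $O(|t|+\log(1/\nu))$
controlled uses of that unitary and its inverse implement $e^{\mathrm it\mathsf H}$
to error $\nu$.
\end{enumerate}
We also use the dual Sudakov inequality~\cite[Section 3.3]{LT91}. If
$\norm{u_i}_2\le1$ for all $i$, it says that a Euclidean ball of radius $\rho$
has a $\gamma$-cover in the seminorm $\max_i|u_i^\top\beta|$ of size at most
\begin{equation}\label{eq:sudakov}
\exp\big(C(\rho/\gamma)^2\log2n\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
We run the iteration of Cohen and Peng~\cite{CP15}, using (Q1) in the row model;
see~\cite{AG23,LJ25} for related quantum algorithms. No queries are needed in the
label model. Write $M\approx_sM'$ for $e^{-s}M'\preceq M\preceq e^sM'$. Compute
$M_0\approx_{0.1}X^\top X$. This reveals the row space, so we may assume full
column rank. Define
\[
\mathcal T(M)=\sum_i(x_i^\top M^{-1}x_i)^{p/2-1}x_ix_i^\top .
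\]
Since $|p/2-1|\le1/2$, the relation $M\approx_sM'$ implies
$\mathcal T(M)\approx_{s/2}\mathcal T(M')$. Leverage scores are at most $1$, so
$\mathcal T(X^\top X)\succeq X^\top X$ and
$\operatorname{tr}((X^\top X)^{-1}\mathcal T(X^\top X))\le n$. Hence
$M_0\approx_{O(\log n)}\mathcal T(M_0)$.

Compute $M_{t+1}\approx_{0.1}\mathcal T(M_t)$ by (Q1). If
$M_t\approx_s\mathcal T(M_t)$, then $M_{t+1}\approx_{s+0.1}M_t$, and so
$M_{t+1}\approx_{s/2+0.15}\mathcal T(M_{t+1})$. After $O(1+\log\log2n)$ steps,
$M_t\approx_{\log2}\mathcal T(M_t)$. The rows $M_t^{-1/2}x_i$ are then in Lewis
position.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Let $\beta\in B_p$ and $v_i=u_i^\top\beta$, so that $\sum_iw_i|v_i|^p\le1$. Then
$\frac12\norm\beta_2^2\le\sum_iw_iv_i^2\le\norm\beta_2^{2-p}$, which gives (a).

Split the identity $\beta=\sum_iw_iv_i\Sigma^{-1}u_i$ as $\beta'+\beta''$, where
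$\beta'$ collects the terms with $|v_i|>\gamma$. Then $\beta'\in\gamma^{1-p}P$,
where $P$ is the convex hull of the vectors $\pm\Sigma^{-1}u_i$, each of norm at
most $2$. Moreover,
\[
\norm{\beta''}_2^2\le\norm{\Sigma^{-1}}\sum_{|v_i|\le\gamma}w_iv_i^2
\le2\gamma^{2-p}.
\]
Thus $\omega(B_p)\le C\gamma^{1-p}\sqrt{\log2n}+\sqrt{2d}\,\gamma^{1-p/2}$.
Taking $\gamma=d^{-1/p}$ gives (b).

For (c) we use Maurey's argument. Write $\beta'$ as the mean of a random vertex
of $\gamma^{1-p}P$, and average $s=\lceil\gamma^{-p}\rceil$ independent copies.
Some such average is within Euclidean distance
$2\gamma^{1-p}/\sqrt s\le2\gamma^{1-p/2}$ of $\beta'$. So $B_p$ is covered by
$(2n)^s$ Euclidean balls of radius $4\gamma^{1-p/2}$. Apply~\eqref{eq:sudakov} to
each.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Put $X$ in Lewis position. Draw $i_1,\dots,i_N$ independently with probabilities
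$w_i/W$, and let
$\wt f(\beta)=\frac WN\sum_k|u_{i_k}^\top\beta-\bar y_{i_k}|^p$. For the
analysis, scale so that $\OPT\in\{0,1\}$, and put
$r_i=u_i^\top\beta^*-\bar y_i$.

On $[-8,8]$, the function $t\mapsto|r_i+t|^p-|r_i|^p$ vanishes at $0$ and is
Lipschitz with constant $L_i=2(|r_i|+8)^{p-1}$. Since $2p-2\le p$, we have
$\sum_iw_iL_i^2\le Cd$. Every $z\in4B_p$ has $\norm z_2\le8$. As in~\cite{PPP21},
symmetrize with random signs $s_k$ and apply contraction to the loss differences:
\begin{align*}
&\E\sup_{z\in4B_p}
\big|(\wt f(\beta^*+z)-\wt f(\beta^*))-(f(\beta^*+z)-f(\beta^*))\big|\\
&\qquad\le\frac{32W}N\E\Big\|\sum_ks_kL_{i_k}u_{i_k}\Big\|_2
\le32\Big(\frac WN\sum_iw_iL_i^2\Big)^{1/2}\le\frac{Cd}{\sqrt N}.
\end{align*}
For a suitable $N=O(d^2/\eps^2)$, with probability $0.98$ the supremum is at most
$\eps/2$ and $\wt f(\beta^*)\le100\,\OPT$.

Let $\beta^*+z$ be a $(1+\eps/200)$-approximate minimizer of $\wt f$. Then
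$\wt f(\beta^*+z)-\wt f(\beta^*)\le\eps/2$. On the boundary of $4B_p$ the true
loss difference is at least $3^p-1\ge2$, so the sampled difference exceeds $1$.
By convexity $z\in4B_p$, and hence $f(\beta^*+z)\le\OPT+\eps$. This settles the
case $\OPT=1$. If $\OPT=0$, then $\wt f(\beta^*+\cdot)$ is homogeneous, positive
on that boundary, and zero at $z$. So $z=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We follow~\cite{CHJ22}, and add the random phase shift of~\cite{ACGN23} so that
the errors in different coordinates are independent and symmetric.

\emph{Bounded vectors.} Suppose that $\norm{Z_i}_2\le1$ and
$\pi(Z_i\ne0)\le a^2$ for a known $a\in(0,1]$. Let $g=\E_\pi Z_i$ and
$\tau\in(0,1]$. We claim that $(a/\tau+1/a)\polylog(d/(a\tau\delta))$ queries
give an output within total variation distance $\delta$ of $g+\tau\xi$, where
$\xi$ has independent symmetric coordinates in $[-1,1]$.

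Let $P\ge4$ be a sufficiently large polynomial in $d/\delta$. Put
$N=\lceil2P/\tau\rceil$ and $t=2\pi N/P=O(1/\tau)$. Identify
$k\in\{0,\dots,N-1\}^d$ with the grid point $v$ given by
$v_j=(k_j-\frac{N-1}2)/N$. For $B\ge1$, let $[\cdot]_B$ denote clipping to
$[-B,B]$, and put $h(v)=\E_\pi[\ip{v,Z_i}]_B$. For a uniform grid point,
Hoeffding's and Jensen's inequalities give
\begin{equation}\label{eq:clip}
\E_v(h(v)-\ip{v,g})^2\le2d\,e^{-2B^2}.
\end{equation}

Prepare $\sum_i\sqrt{\pi_i}\ket i$ and flag the indices with $Z_i\ne0$. Amplify
by $\mu=\max\{1,1/(2a)\}$ using (Q3), doing nothing if $\mu=1$. Controlled on
$v$, rotate a fresh qubit so that its amplitude on $\ket0$ is $[\ip{v,Z_i}]_B/B$
on the flagged part and $0$ elsewhere. Then undo the preparation. The top-left
block of this circuit is diagonal, with entries $\mu'^2h(v)/B$.

Apply (Q4) for time $tB/\mu^2$ to the uniform superposition over $v$.
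By~\eqref{eq:clip}, the result is within distance
$O(\nu tB+t\sqrt d\,e^{-B^2})$ of the product state
\[
N^{-d/2}\sum_ve^{\mathrm it\ip{v,g}}\ket v .
\]
A logarithmic $B$ and an inverse polynomial $\nu$ make this distance as small an
inverse polynomial as we wish. The number of queries is $\mu(1+t/\mu^2)$, which
is $O(1/a+a/\tau)$, times logarithms.

On the ideal product state, multiply coordinate $j$ by the phase
$e^{2\pi\mathrm ik_js_j}$, with independent uniform $s_j\in[0,1)$. Apply the
inverse Fourier transform to each coordinate and measure $l_j$. Reduce modulo $1$
into $[-\frac12,\frac12)$. The errors $\chi_j=(l_j/N-s_j-g_j/P)\bmod1$ are
independent, with the symmetric density
\[
\frac{\sin^2(\pi N\chi)}{N\sin^2(\pi\chi)}\le\frac1{4N\chi^2}.
\]
So $|P\chi_j|>\tau$ has probability at most $1/4$. The estimate
$P\cdot((l_j/N-s_j)\bmod1)$ equals $g_j+P\chi_j$ unless $|\chi_j|\ge1/4$, which
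has probability at most $1/P$. Take coordinatewise medians of an odd number
$O(\log(d/\delta))$ of runs. The medians of the $P\chi_j$ are independent and
symmetric, and each lies in $[-\tau,\tau]$ except with probability $\delta/(2d)$.
Replacing the exceptional values by $0$ defines $\tau\xi$ and proves the claim.

\emph{General vectors.} Let $J=\lceil\log_2T\rceil$. Apply (Q2) to
$\norm{Z_i}_2$ with $q=4^{-j}$ for $j=1,\dots,J$, and take running maxima. This
gives $0=Q_0\le Q_1\le\dots\le Q_J$ with
\[
\pi(\norm{Z_i}_2>Q_j)\le4^{-j},\qquad Q_j\le C2^j\sigma ,
\]
the second by Markov's inequality. For each $j$ with $Q_j>Q_{j-1}$, apply the
claim to
\[
Q_j^{-1}Z_i\,\one[Q_{j-1}<\norm{Z_i}_2\le Q_j],\qquad
a=2^{1-j},\quad\tau=2^{-j}/T .
\]
Each level takes $T\polylog(dT/\delta)$ queries. Multiply the estimates by $Q_j$
and add them. Outside an event of probability $\delta/2$, the error is
$\sum_j\tau_j\xi^{(j)}-b$. Here $0\le\tau_j\le C\sigma/T$, and
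$b=\E_\pi Z_i\one[\norm{Z_i}_2>Q_J]$ has $\norm b_2\le\sigma/T$ by
Cauchy--Schwarz.

The seminorm $\norm z_K=\sup_{\beta\in K}|\ip{z,\beta}|$ has Euclidean Lipschitz
constant $\sup_K\norm\beta_2\le\sqrt{\pi/2}\,\omega(K)$. Comparison with random
signs, and then with Gaussians, gives
$\E\norm{\xi^{(j)}}_K\le\sqrt{\pi/2}\,\omega(K)$. A convex $L$-Lipschitz function
of independent variables in $[-1,1]$ exceeds its mean by $sL$ with probability at
most $Ce^{-s^2/C}$~\cite{Tal95}. So with probability $1-\delta$ the total error
has seminorm at most $CJ\sqrt{\log(J/\delta)}\,\sigma\omega(K)/T$. Increasing $T$
by a polylogarithmic factor completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
Let $m=\lceil Cd\sqrt{\log2n}/\eta\rceil$ and $V=(\sum_iw_ic_i^2)^{1/2}$. By
H\"older's inequality, $V\le(2d)^{1/p-1/2}\norm c_*$. We apply
Lemma~\ref{lem:mean} with $K=B_p$.

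In the label model, take $\pi_i=w_i/W$, $Z_i=Wc_iu_i$ and $T=m$. Then
$\sigma^2=WV^2$.

In the row model, first find all rows with $w_i>d/m$ and add their contribution
exactly. There are at most $2m$, so this takes $\wt O(\sqrt{nm})$ queries. Put
$Z_i=0$ on these rows and $Z_i=nw_ic_iu_i$ on the others. Take $\pi$ uniform and
$T=\sqrt{nm}$. Then $\sigma^2\le n(d/m)V^2$.

In both cases $\sigma/T\le\sqrt{2d}\,V/m$. By Lemma~\ref{lem:geometry}(b), the
error on $B_p$ is $O(d\sqrt{\log2n}\,\norm c_*/m)$, which is at most
$\eta\norm c_*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} for $1<p\le2$}\label{app:smooth}

We use iterative refinement~\cite{AKPS19}. Define
$\phi_r(t)=t^2(|r|+|t|)^{p-2}$, with $\phi_r(0)=0$, and let $\kappa=(p-1)/2$.

\begin{lemma}\label{lem:phi}
The function $\phi_r$ is convex, $\phi_r(t)\le|t|^p$, and $\phi_r^{1/p}$ is
$2$-Lipschitz. For $0<\alpha\le1$ we have
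$\phi_r(\alpha t)\le\alpha^p\phi_r(t)$. Finally,
\[
\kappa\,\phi_r(t)\le|r+t|^p-|r|^p-p|r|^{p-1}\sgn(r)\,t\le6\,\phi_r(t).
\]
\end{lemma}

\begin{proof}
The bounds $\phi_r(t)\le|t|^p$ and $\phi_r(\alpha t)\le\alpha^p\phi_r(t)$ hold
because $p-2\le0$. For $t>0$ we have $0\le\phi_r'/\phi_r\le2/t$, which gives the
Lipschitz bound. With $a=2-p$ and $s=t/(|r|+t)$,
\[
(|r|+t)^a\phi_r''(t)=2-4as+a(a+1)s^2\ge(1-a)(2-a)\ge0 .
\]
As $\phi_r$ is even and increasing for $t>0$, it is convex.

The middle expression in the lemma equals
$p(p-1)t^2\int_0^1(1-s)|r+st|^{p-2}\,ds$. The lower bound follows from
$|r+st|\le|r|+|t|$. If $|t|\le|r|/2$, then $|r+st|\ge(|r|+|t|)/3$, and the
expression is at most $3\phi_r(t)$. Otherwise, bound the integral by
$\int_{-1/2}^{1/2}|st|^{p-2}\,ds$. Using $|r|+|t|\le3|t|$, the expression is then
at most $p2^{2-p}|t|^p\le p6^{2-p}\phi_r(t)\le6\phi_r(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p>1$]
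It suffices to achieve cost $d/\sqrt\eps$. Apply Lemma~\ref{lem:reduce} in the
label model, and then Lemmas~\ref{lem:position} and~\ref{lem:warm}. Let
\[
\alpha=(\kappa/2689)^{1/(p-1)},\qquad\eta=\sqrt{\alpha\eps/40}.
\]
Starting from $\beta=\beta_0$, repeat the following round. Put
$r_i=u_i^\top\beta-\bar y_i$. Estimate $g=\nabla f(\beta)$ by
Corollary~\ref{cor:gradient}, with $c_i=p|r_i|^{p-1}\sgn(r_i)$ and accuracy
$\eta/4$. Read a fresh $\theta$-sample, where $\theta=\eta/\polylog(n/\eps)$. Let
\[
\Phi(z)=\sum_iw_i\phi_{r_i}(u_i^\top z),\qquad
\wh\Phi(z)=\sum_{i\in S}\wh w_i\phi_{r_i}(u_i^\top z).
\]
Add to $\beta$ the minimum-norm minimizer $z^+$ of the convex function
$M(z)=\ip{\wh g,z}+896\,\wh\Phi(z)$. A round has cost $d/\eta$.

If $f(\beta)=0$, then $\wh g=0$ and $z^+=0$. Otherwise, scale the analysis so
that $f(\beta)=1$. Write $\rho=\norm{Xz}_p$. H\"older's and Minkowski's
inequalities give $\rho^p\le\Phi(z)^{p/2}(1+\rho)^{p(2-p)/2}$, and so
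$\Phi(z)\ge\frac\rho{1+\rho}\max\{\rho,\rho^p\}$. Considering $\rho\le\eta$ and
$\rho>\eta$ separately, we get
\begin{equation}\label{eq:absorb}
\eta\max\{\rho,\rho^p\}\le2\Phi(z)+\eta^2\qquad\text{for all }z .
\end{equation}
Let $z^*=\beta^*-\beta$ and $\Delta=f(\beta)-\OPT$. The following three
statements hold with high probability.
\begin{enumerate}
\item[(i)] $|\ip{\wh g-g,z}|\le\Phi(z)+\eta^2$ for all $z$. Indeed,
$\norm c_*=p\le2$, so the error is at most $\eta\rho/2$,
and~\eqref{eq:absorb} applies.
\item[(ii)] $\Phi(z)\le128\wh\Phi(z)+\eta^2$ whenever $\rho\le4$. To see this,
apply Corollary~\ref{cor:onesided} with $h_i=\phi_{r_i}^{1/p}$ and accuracy
$\eta/16$, for $R=4,2,1,\dots$ down to the first value below $\eta$. The smallest
of these with $R\ge\rho$ satisfies $R\le\max\{2\rho,\eta\}$.
By~\eqref{eq:absorb}, $\eta R^p/16\le\Phi(z)/2+\eta^2/4$. Now rearrange.
\item[(iii)] $\wh\Phi(z^*)\le3\Phi(z^*)+\eta^2$. Each nonconstant term of
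$\wh\Phi(z^*)$ is at most $4\theta\norm{Xz^*}_p^p$, by
Lemma~\ref{lem:geometry}(a). A Chernoff bound gives
$\wh\Phi(z^*)\le2\Phi(z^*)+4\theta\norm{Xz^*}_p^p\log(1/\delta)$ with probability
$1-\delta$, and~\eqref{eq:absorb} applies again.
\end{enumerate}
By Lemma~\ref{lem:phi}, (i) and (ii), every $z$ with $\rho\le4$ satisfies
\begin{equation}\label{eq:majorize}
f(\beta+z)-f(\beta)\le\ip{\wh g,z}+7\Phi(z)+\eta^2\le M(z)+8\eta^2 .
\end{equation}
When $\rho=4$ the left side is at least $2$, so $M(z)>0=M(0)$. By convexity,
$z^+$ exists and satisfies~\eqref{eq:majorize}.

Lemma~\ref{lem:phi} also gives $\ip{g,z^*}\le-\Delta-\kappa\Phi(z^*)$. By (i),
(iii) and the choice of $\alpha$,
\[
M(z^+)\le M(\alpha z^*)
\le-\alpha\Delta+(2689\alpha^p-\kappa\alpha)\Phi(z^*)+2\eta^2
=-\alpha\Delta+2\eta^2 .
\]
Undoing the scaling, the new excess loss is at most
\[
(1-\alpha)\Delta+10\eta^2(\OPT+\Delta)
\le\Big(1-\frac\alpha2\Big)\Delta+\frac{\alpha\eps}4\OPT .
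\]
Initially $\Delta\le C\cdot\OPT$, so $O(\alpha^{-1}\log(1/\eps))$ rounds give
$\Delta\le\eps\,\OPT$. A union bound over the rounds completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
This is an averaged form of Ambainis's adversary argument~\cite{Amb02}. Let
$\mathcal D$ choose the type of each block independently and uniformly, and then
a uniform block of that type. Choose $j\in[d]$ uniformly, and draw $b$ from
$\mathcal D$ conditioned on block $j$ being light. Obtain $b'$ by changing a
uniformly random zero of that block, at position $i$, to one. Then $b'$ has the
law $\mathcal D$ conditioned on block $j$ being heavy.

Defer all measurements, and let $\psi_b$ be the state of the algorithm on input
$b$. Initially $\E|\ip{\psi_b,\psi_{b'}}|=1$. A random block is classified
correctly with probability at least $0.6$. So the probability of calling block
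$j$ heavy is larger on $b'$ than on $b$ by at least $0.2$ on average. At the end,
therefore, $\E(1-|\ip{\psi_b,\psi_{b'}}|^2)^{1/2}\ge0.2$, which implies
$\E|\ip{\psi_b,\psi_{b'}}|\le0.98$.

Just before a query, let $a_b(i)$ be the norm of the part of $\psi_b$ that
queries position $i$. The query changes the inner product by at most
$2a_b(i)a_{b'}(i)$. Each value of $(b,i)$ has probability at most
$2\mathcal D(b)/(d(N-k))$, and each value of $(b',i)$ has probability at most
$2\mathcal D(b')/(d(k+1))$. Since $\sum_ia_b(i)^2\le1$, Cauchy--Schwarz bounds
the expected change by $4/(d\sqrt{(k+1)(N-k)})$. The total change is at least
$0.02$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta=\eps$ if $p=1$, and $\eta=\sqrt\eps$ otherwise. Define $k\ge0$ by
\[
k+1=\big\lfloor\min\{n/(6d),\,1/(40\eta)\}\big\rfloor ,
\]
so that $d(k+1)=\Theta(m_p)$. We turn an input of Problem~\ref{prob:count} into a
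regression instance, padded to $n$ rows with zeros. Let $e_j$ be the $j$th basis
vector.
\begin{itemize}
\item In the label model, take $N=2k+1$. A bit $b$ in block $j$ becomes the
example $(e_j,b)$.
\item In the row model, take $N=\lfloor n/(3d)\rfloor\ge2k+2$. A bit $b$ in block
$j$ becomes two copies of $(be_j,b)$. Each block also receives $2k+1$ copies of
$(e_j,0)$.
\end{itemize}
A query to the instance can be simulated with two queries to the bits.

In both cases $f(\beta)=\sum_jf_j(\beta_j)$, where
$f_j(t)=a_j|t-1|^p+b_j|t|^p$. Here $a_j,b_j\le2(k+1)$, and $a_j-b_j$ is $1$ for a
heavy block and $-1$ for a light one. In particular, $\OPT\le2d(k+1)$.

Declare block $j$ heavy if $\wh\beta_j>1/2$. We have
$f_j'(1/2)=p2^{1-p}(b_j-a_j)$ and $p2^{1-p}\ge1$. By convexity, a wrong
declaration implies $f_j(\wh\beta_j)\ge f_j(1/2)$. If $p=1$, then
$f_j(1/2)-\min f_j=1/2$. If $p>1$, then $f_j''\le32(k+1)$ on $[1/4,3/4]$, and a
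step of length $1/(32(k+1))$ from $1/2$ shows that
$f_j(1/2)-\min f_j\ge1/(64(k+1))$. In either case, by the choice of $k$, more
than $d/10$ wrong declarations would make the excess loss larger than
$2\eps d(k+1)\ge\eps\,\OPT$.

So a regression algorithm solves Problem~\ref{prob:count}.
Lemma~\ref{lem:count} gives $\Omega(d(k+1))=\Omega(m_p)$ queries in the label
model, and $\Omega(d\sqrt{(k+1)n/d})=\Omega(\sqrt{nm_p})$ in the row model.

For the hinge loss $\ell(t,y)=\max\{0,1-yt\}$, use
$d'=\min\{d,\lfloor(40\eps)^{-2}\rfloor\}$ blocks. Let $N=2k+1$ be the largest
odd integer that is at most $1/(40\eps\sqrt{d'})$. A bit $b$ in block $j$ becomes
the example $(e_j,2b-1)$. On the unit ball, $F(\beta)=1-\ip{s,\beta}/(d'N)$,
where $s_j=1$ for heavy blocks and $s_j=-1$ for light ones. Declare block $j$
heavy if $\wh\beta_j>0$. If more than $d'/10$ declarations are wrong, then
$\ip{s,\wh\beta}\le\sqrt{0.9d'}$, and the excess loss is at least
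$1/(20N\sqrt{d'})>\eps$. Lemma~\ref{lem:count} gives
$\Omega(d'N)=\Omega(\min\{\sqrt d/\eps,\eps^{-2}\})$ queries.
\end{proof}

\end{document}
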